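# The Deterministic Approximation Threshold of Rent-Recoverable Robust Shortest Paths with Γ-Scenarios

Claude

*Autonomous unpublished manuscript*

In the rent-recoverable robust (Rent-RR) shortest path problem, a path is reserved for an α-fraction of its uncertain cost. Once the costs are known, any path may be bought, with a β-fraction added to the cost of each unreserved arc. For Γ-scenarios, Büsing showed that a robust shortest path, which is chosen without regard to recovery, is a $\min\{2+\beta,\frac1\alpha\}$-approximation. We prove that this factor is the exact threshold. For all fixed rational $0<\alpha<1$ and $\beta\ge0$, with Γ part of the input, no deterministic polynomial time algorithm achieves a smaller constant factor, unless **P** = **NP**. This holds on acyclic digraphs and on undirected graphs. As a tool, we show, without using unique games, that shortest path interdiction with nonnegative lengths is **NP**-hard to approximate within any constant. The restriction to deterministic algorithms is necessary: whenever $\frac1\alpha\le2+\beta$, a polynomial time algorithm that flips two coins beats the threshold in expectation by a small constant. For estimating the optimal value, the threshold is $\frac1\alpha$ for every β, unless **P** = **NP**.

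**Keywords:** recoverable robustness; shortest path problem; Γ-scenarios; interdiction; hardness of approximation; randomization

## 1. INTRODUCTION

### 1.1. The Rent-RR Shortest Path Problem

A freight operator often has to reserve track slots before their prices are settled. A reservation costs a fraction of the later price. When the prices are announced, the operator may complete the purchase, or switch to other slots and pay a surcharge. The simplest plan is to reserve the route with the best worst-case price, as if switching were impossible. The purpose of recoverable robustness is to do better by anticipating the switch. In this article, we ask whether an efficient algorithm can guarantee any such gain.

Let $G=(V,A)$ be a directed or undirected graph, let $s,t\in V$, and let $\mathcal P\neq\emptyset$ be the set of simple $(s,t)$-paths. We speak of arcs in both cases and allow parallel arcs. Each arc has integer cost bounds $0\le\underline c(a)\le\overline c(a)$ and the *deviation* $d(a)=\overline c(a)-\underline c(a)$. For a given integer $\Gamma\le|A|$, a *Γ-scenario* is a set $S$ of at most Γ *raised* arcs. It defines $c^S(a)=\overline c(a)$ for $a\in S$ and $c^S(a)=\underline c(a)$ otherwise. We write $\mathcal S_\Gamma$ for the set of these scenarios. All objectives below are monotone in the arc costs, so admitting values between the bounds would change nothing.

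**Definition 1** (Rent-RR Shortest Path Problem [4]). *Let a rental factor $0<\alpha<1$ and an inflation factor $\beta\ge0$ be given, and put $\sigma=1-\alpha$ and $\lambda=1+\beta$. The cost of reserving $p\in\mathcal P$ in scenario $S$ is*

$$c(p,S)=\alpha c^S(p)+\min_{q\in\mathcal P}\big\{\sigma c^S(q\cap p)+\lambda c^S(q\setminus p)\big\}.$$

*The task is to find a path of minimum total cost $c(p)=\max_{S\in\mathcal S_\Gamma}c(p,S)$. We denote this minimum by* OPT.

Unless stated otherwise, α and β are fixed rational numbers, and

$$\rho=\min\{2+\beta,\tfrac1\alpha\}.$$

Let $\operatorname{dist}(S)=\min_{q\in\mathcal P}c^S(q)$. Definition 1 gives

$$\alpha c^S(p)\le c(p,S)\le c^S(p)\quad\text{and}\quad \operatorname{dist}(S)\le c(p,S)\le\alpha c^S(p)+\lambda\operatorname{dist}(S).\tag{1.1}$$

A *robust shortest path* $p^r$ minimizes $c_{\rm rob}(p)=\max_S c^S(p)$, and we call the minimum $\mathrm{OPT}_{\rm rob}$. Bertsimas and Sim [2] showed how to compute such a path in polynomial time. By (1.1), OPT is at least $\alpha\,\mathrm{OPT}_{\rm rob}$ and at least $\max_S\operatorname{dist}(S)$. This yields Büsing's bound [4]:

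$$c(p^r)\le\min\{\mathrm{OPT}_{\rm rob},\ \alpha\,\mathrm{OPT}_{\rm rob}+\lambda\,\mathrm{OPT}\}\le\rho\,\mathrm{OPT}.\tag{1.2}$$

### 1.2. The Max-Scenario Problem

The worth of a reservation depends on whether a cheap alternative always remains. This leads to the following problem.

**Definition 2** (Max-Scenario Problem [3]). *Find a scenario $S\in\mathcal S_\Gamma$ that maximizes $\operatorname{dist}(S)$.*

It is also known as shortest path interdiction [6]. If the chosen arcs are deleted, one obtains the most vital arcs problem.

### 1.3. Related Results

Recoverable robustness goes back to Liebchen et al. [12]. Büsing [4] introduced two such models for shortest paths with uncertain costs. In the first one, the recovery may use at most $k$ new arcs, and no approximation is possible, unless **P** = **NP**. Jackiewicz et al. solved this model on acyclic digraphs with interval scenarios [7]. They showed that it stays inapproximable there with Γ-scenarios [9], and they proved $\Sigma_3^p$-hardness for other limits on the recovery [8].

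The second model is the Rent-RR problem. For Γ-scenarios, Büsing proved strong **NP**-hardness, with α and β depending on the instance, and the bound (1.2). She also gave an example for the tightness of her analysis when $\alpha\ge\frac12$. We know of no better algorithm and of no lower bound on the approximation factor for this scenario set.

Khachiyan et al. [10] proved that shortest path interdiction is **NP**-hard to approximate within a factor below 2. Lee [11] excluded every constant factor under the Unique Games Conjecture. For the directed feedback vertex set problem, a recent preprint [15] establishes **NP**-hardness for every constant factor. We use none of these three results. The only hardness result we need is Håstad's theorem on 3-SAT [5].

### 1.4. Our Contribution and Outline

Our main result, Theorem 7, states that no deterministic polynomial time algorithm has a constant approximation factor below ρ, unless **P** = **NP**. It holds for every rational pair $(\alpha,\beta)$, on acyclic digraphs and on undirected graphs. Thus, among these algorithms, the best possible guarantee is obtained by ignoring the recovery when the reservation is made.

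In Section 2, we show that it is **NP**-hard to distinguish max-scenario instances of value at most 1 from those of value at least $D$, for every constant $D\ge2$. This replaces the factor 2 of [10] by an arbitrary constant.

Such a gap does not yet prove the main result, since an algorithm may find a good path without knowing its cost. The two tasks do differ here: Theorem 9 shows that the threshold for estimating OPT is $\frac1\alpha$, which can be much larger than ρ. In Section 3, we therefore offer the algorithm a sequence of paths, each of which is a bad choice under a different hypothesis about some given formulas. Every answer refutes one hypothesis, and this suffices to decide satisfiability.

In Section 4, we give a randomized algorithm with expected factor $(1-\kappa)/\alpha$, where $\kappa>0$ is a small constant depending on α and β. If $\frac1\alpha\le2+\beta$ and **P** ≠ **NP**, this guarantee is better than that of every deterministic polynomial time algorithm. The algorithm chooses among just three paths, but it cannot simply keep the best one, because total costs are hard to compare. We also show that randomized algorithms cannot achieve a constant factor below $(\rho-1)/\ln\rho$, unless **NP** = **RP**.

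## 2. THE COMPLEXITY OF THE MAX-SCENARIO PROBLEM

Fix an integer $D\ge2$. A *unit arc* has the cost bounds $[1,1]$, and a *weak arc* has the cost bounds $[0,D]$.

**Theorem 3.** *For every fixed $D\ge2$, a Boolean formula φ can be transformed in polynomial time into an integer Γ and an acyclic digraph of unit and weak arcs, with source $s$ and sink $t$, such that the following holds.*

1. *If φ is satisfiable, then in some Γ-scenario every $(s,t)$-path costs at least $D$.*
2. *If φ is unsatisfiable, then in every Γ-scenario some directed $(s,t)$-path costs at most 1.*
3. *Every $(s,t)$-path contains a weak arc or at least $D$ unit arcs.*

*Properties 1 and 3 also hold if the directions of the arcs are ignored.*

We first establish a gap for an auxiliary cut problem and then turn it into a gap in distance. The recursive construction resembles the composition used for label cuts by Zhang et al. [17]. The counting of chains follows Lubell [13].

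### 2.1. Words, Rays, and Markings

By Håstad's theorem [5], we can transform φ in polynomial time into a 3-CNF formula with $m$ clauses with the following property. If φ is satisfiable, so is the new formula. Otherwise, every assignment satisfies at most $\frac89m$ of its clauses.

Let $Q=\{0,1\}^2$. We read its elements also as the binary numbers $0,\dots,3$, with the most significant bit first, and write $\oplus$ for bitwise addition modulo 2. For each clause $C$, fix a map from $Q$ onto the literals of $C$. Two pairs $(C,x)$ and $(C',x')$ with $x,x'\in Q$ *conflict* if their literals are complementary.

If φ is satisfiable, there are labels $\chi(C)\in Q$ such that no two pairs $(C,\chi(C))$ conflict. Otherwise, at most $\frac89m$ clauses can be labeled without a conflict.

Put $r=(72D)^2$. A *word* is a sequence

$$e=(C_1,x_1,y_1)\cdots(C_j,x_j,y_j),\qquad 0\le j\le r,$$

of clauses $C_i$, *labels* $x_i\in Q$, and *positions* $y_i\in Q$.

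To every word $e$ we assign two vertices $e^-$ and $e^+$. For the empty word, they are $s$ and $t$. Now let $e$ have length less than $r$, let $C$ be a clause, and let $g\in Q$. We create three new vertices $v_1,v_2,v_3$ and put $v_0=e^-$ and $v_4=e^+$. For $y=0,\dots,3$, the word $e(C,g\oplus y,y)$ receives the vertices $v_y$ and $v_{y+1}$. These four words form a *column* under $e$. There are $4m$ columns under $e$, and every extension of $e$ by one triple lies in exactly one of them.

We call all these vertices *basic*. Give $s$ the *height* 0 and $t$ the height 1, and space the heights evenly in each column. For a word $e$ as above, $e^-$ then has height $\sum_i y_i4^{-i}$, and $e^+$ lies $4^{-j}$ higher.

A word of length $r$ is *full*. It consists of its *claim* $(C_1,x_1),\dots,(C_r,x_r)$ and its *position vector* $y(e)\in\{0,1\}^{2r}$. A *ray* is a sequence $e_0,\dots,e_{2r}$ of full words with a common claim, in which each position vector arises from the previous one by changing one bit from 0 to 1. Every claim has $(2r)!$ rays. We set $\Lambda=m^r(2r)!$.

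The following ordered pairs of basic vertices are called *constraints*:

- **(C1)** $(e^-,e^+)$ for every nonempty word $e$;
- **(C2)** $\big(e(C,x,0)^+,\ e(C',x',3)^-\big)$ for every word $e$ of length less than $r$ and all conflicting pairs $(C,x)$, $(C',x')$;
- **(C3)** $(e^-,\tilde e^-)$ and $(e^+,\tilde e^+)$ for all distinct full words $e,\tilde e$ with the same claim and with $y(e)\le y(\tilde e)$ in every bit.

In each constraint, the second vertex is strictly higher than the first.

A *marking* is a map $f$ from the basic vertices to $\{0,1\}$ with $f(s)=0$, $f(t)=1$, and $f(u)\le f(v)$ for every constraint $(u,v)$. A word $e$ is *cut* if $f(e^-)=0$ and $f(e^+)=1$. A ray is *cut* if it contains a cut word.

**Lemma 4.** *If φ is satisfiable, there is a marking that cuts exactly Λ rays, and these rays consist of cut words only. If φ is unsatisfiable, every marking cuts at least $D\Lambda$ rays.*

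**Proof.** Let φ be satisfiable. Call a word *true* if $x_i=\chi(C_i)$ for all $i$. We define $f$ by increasing word length and maintain the following property.

(∗) True words are cut. For any other word, consider the first bit in which the string $x_1\cdots x_j$ differs from $\chi(C_1)\cdots\chi(C_j)$. Both vertices of the word are marked with the corresponding bit of $y_1\cdots y_j$.

Under a word that is not true, all new vertices receive the common value of its two vertices. Under a true word, the column given by $C$ and $g$ contains exactly one true word, at position $y^*=g\oplus\chi(C)$. We mark $v_0,\dots,v_{y^*}$ with 0 and the other vertices of the column with 1. A word in this column with label $x$ and position $y\ne y^*$ then has value 1 if and only if $y>y^*$. Since $y\oplus y^*=x\oplus\chi(C)$, this happens exactly when $y$ has a 1 in the first bit in which $x$ and $\chi(C)$ differ. Hence (∗) is maintained.

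Property (∗) implies (C1) and (C3). In (C2), the two values agree if $e$ is not true. If $e$ is true, a violation requires $x=\chi(C)$ and $x'=\chi(C')$, which the choice of χ excludes. So $f$ is a marking. The cut rays are those of the $m^r$ true claims, and all their words are cut.

Now let φ be unsatisfiable, and let $f$ be any marking. By (C1), a column under a cut word contains exactly one cut word, and a column under any other word contains none. Thus, all prefixes of a cut word are cut. Moreover, each cut word of length less than $r$ has exactly $4m$ cut extensions by one triple, and so there are $(4m)^r$ cut full words.

Call a cut word $e(C,x,y)$ *unstable* if changing one bit of $y$ can produce a word that is not cut. Fix a cut word $e$ of length less than $r$. Call a clause $C$ *decided* if there is a label $x$ such that $e(C,x,y)$ is cut for all four positions $y$. By (C2), these labels of the decided clauses do not conflict. Hence at least $m/9$ clauses are undecided.

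For an undecided clause $C$, take any cut word $e(C,x,y)$. The positions $y'$ for which $e(C,x,y')$ is cut form a nonempty proper subset of $\{0,1\}^2$, so one of these words is unstable. Consequently, at least a fraction $\frac1{36}$ of the $4m$ cut extensions of $e$ is unstable.

A *boundary pair* consists of a cut full word and an uncut full word with the same claim, whose position vectors differ in one bit. For each $j=1,\dots,r$, at least $(4m)^r/36$ cut full words have an unstable prefix of length $j$. Changing the corresponding bit of $y_j$ yields a full word with an uncut prefix, and this word is uncut. So there are at least $r(4m)^r/36$ boundary pairs.

If the smaller position vector of a boundary pair has $i$ ones, then the pair lies on $i!\,(2r-1-i)!\ge r!\,(r-1)!$ rays. By (C3), the cut words of a ray are consecutive, so a ray contains at most two boundary pairs. Using $\binom{2r}r\le4^r/\sqrt r$, we see that the number of cut rays is at least

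$$\frac{r(4m)^r}{36}\cdot\frac{r!\,(r-1)!}2=\frac{4^r}{72\binom{2r}r}\,\Lambda\ \ge\ \frac{\sqrt r}{72}\,\Lambda=D\Lambda.\qquad∎$$

### 2.2. The Network

**Proof of Theorem 3.** A *line* through vertices $u_1,\dots,u_n\notin\{s,t\}$ consists of new weak arcs $(s,u_1),(u_1,u_2),\dots,(u_n,t)$. Different lines may share vertices, but they never share arcs. Put $E=(D-1)\Lambda$. Starting from the basic vertices, we add the following arcs.

- For every constraint $(u,v)$, we add $E+1$ lines through $u,v$. Here, $u$ is omitted if $u=s$, and $v$ is omitted if $v=t$.
- For every ray $e_0,\dots,e_{2r}$ and every $i$, we add a path of $D$ unit arcs from $e_i^-$ to $e_i^+$, with new inner vertices $z_{i,1},\dots,z_{i,D-1}$. For $\ell=1,\dots,D-1$, we add one line through $z_{0,\ell},\dots,z_{2r,\ell}$.

Let Γ be the number of lines plus $E$. As $r$ is a constant, the construction takes polynomial time.

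Give $z_{i,\ell}$ the height of $e_i^-$ plus $\ell4^{-r}/D$. Every arc then leads upward, so the digraph is acyclic. A unit arc changes the height by only $4^{-r}/D$, which proves Property 3.

Let φ be satisfiable, and let $f$ be the marking from Lemma 4. Put $\pi(v)=Df(v)$ for basic vertices. On a cut ray, put $\pi(z_{i,\ell})=\ell$. On any other ray, put $\pi(z_{i,\ell})=\pi(e_i^-)$, which equals $\pi(e_i^+)$. Let $S$ consist of the weak arcs whose ends have different values of π.

Each of the $E$ lines of the cut rays has two arcs in $S$. Along every other line, π is nondecreasing with values in $\{0,D\}$, so the line has one arc in $S$. Hence $|S|=\Gamma$. Every arc $(u,v)$ costs at least $|\pi(u)-\pi(v)|$ in $S$, and $\pi(t)-\pi(s)=D$. This proves Property 1.

Let φ be unsatisfiable, and suppose that all directed $(s,t)$-paths cost more than 1 in some $S\in\mathcal S_\Gamma$. Let $V_0$ be the set of vertices that can be reached from $s$ at cost 0. Let $V_1$ be the set of vertices from which $t$ can be reached at cost 0. These sets are disjoint, and no unit arc leads from $V_0$ to $V_1$.

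Every line contains a raised arc. Call a line *tight* if it contains exactly one. By the choice of Γ, all but at most $E$ lines are tight. On a tight line, the vertices before the raised arc lie in $V_0$, and those after it lie in $V_1$. Each constraint has a tight line, and each basic vertex occurs in a constraint. Therefore, all basic vertices lie in $V_0\cup V_1$, and the indicator function of $V_1$ is a marking.

By Lemma 4, this marking cuts more than $E$ rays. So there is a cut ray all of whose lines are tight. Take a cut word of this ray and its path of unit arcs. This path runs from $V_0$ to $V_1$ and stays in $V_0\cup V_1$. One of its arcs leads from $V_0$ to $V_1$, a contradiction. This proves Property 2. ∎

**Corollary 5.** *Unless* **P** = **NP**, *neither the max-scenario problem nor the most vital arcs problem with nonnegative lengths can be approximated within a constant factor in polynomial time. This holds on acyclic digraphs and on undirected graphs.*

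For the most vital arcs problem, use the lower bounds as lengths and replace each unit arc by $\Gamma+1$ parallel copies.

## 3. THE RENT-RR SHORTEST PATH PROBLEM AND ITS THRESHOLD

### 3.1. A Ladder of Paths

We place disjoint paths $p_1,\dots,p_T$ in parallel with a network that offers an almost free recovery unless it is blocked. From one path to the next, the costs grow slightly, whereas the number of arcs grows sharply. A scenario that blocks the network has some budget left over. The last path that can be fully raised with this budget is a bad reservation, while the next path is a good one. The size of the leftover budget will depend on which of several formulas are satisfiable.

Fix a rational δ with $0<\delta\le\min\{1,\rho-1\}$. Let $w_j=(1+\delta)^{j-1}$, and let $T\ge2$ be the largest integer with $w_T\le\rho$. Put

$$\mu=\frac{\delta}{\lambda T},\qquad D=\Big\lceil\frac{2\rho^2}{\alpha\mu}\Big\rceil .$$

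All these numbers are constants.

Let formulas $\varphi_1,\dots,\varphi_{T-1}$ be given. Apply Theorem 3 to $\varphi_j$, and multiply all cost bounds by μ. Denote the resulting network by $H_j$ and its budget by $\Gamma_j$. Starting with $N_1=1$, define for $j=1,\dots,T-1$

$$Z_j=1+N_1+\dots+N_j,\qquad K_j=Z_j(\Gamma_j+1),\qquad N_{j+1}=\Big\lceil\frac{K_j}{\alpha\delta}\Big\rceil .$$

Then $N_j<K_j\le N_{j+1}$. We set $\Gamma=N_T$. The *ladder instance* consists of the following parts, which share only $s$ and $t$.

- For $j=1,\dots,T$, there is an $(s,t)$-path $p_j$ of $N_j$ arcs. Each of its arcs has the cost bounds $[w_j/N_j,\ w_j/(\alpha N_j)]$.
- There is a series composition of $T-1$ *stages* from $s$ to $t$. Stage $j$ is the parallel composition of $Z_j$ copies of $H_j$ and of $\Gamma+1-K_j$ *extra arcs* with the cost bounds $[0,\mu D]$.

The instance is acyclic and has polynomial size. Multiplying by a common denominator makes all cost bounds polynomially bounded integers and changes no ratio. Every path has positive robust cost, so $\mathrm{OPT}>0$.

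Let $i^*$ be the largest index of a satisfiable formula $\varphi_i$, and let $i^*=0$ if there is none. For $0\le i<T$ and $1\le j\le T$, define

$$g(i,j)=(1+\delta)^{n-2},\quad\text{where } n=(j-i-1)\bmod T\in\{0,\dots,T-1\}.$$

**Lemma 6.** *In the ladder instance, directed or undirected, $c(p_j)\ge g(i^*,j)\,\mathrm{OPT}$ for $j=1,\dots,T$. Every other path has total cost at least $\rho\,\mathrm{OPT}$.*

**Proof.** Write $i=i^*$. We first show that

$$\mathrm{OPT}\le c(p_{i+1})\le(1+\delta)w_{i+1}.\tag{3.1}$$

Let $S$ be a scenario. Call a stage *blocked* if every directed path through it costs more than μ. If no stage is blocked, then $\operatorname{dist}(S)\le T\mu=\delta/\lambda$. In this case, (1.1) gives $c(p_{i+1},S)\le w_{i+1}+\delta\le(1+\delta)w_{i+1}$.

Suppose that stage $j$ is blocked. Then all its extra arcs are raised. If $\varphi_j$ were unsatisfiable, each copy of $H_j$ would contain at least $\Gamma_j+1$ raised arcs. This would give $|S|\ge(\Gamma+1-K_j)+K_j>\Gamma$. Hence $\varphi_j$ is satisfiable, and $j\le i$.

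Apart from the extra arcs of stage $j$, the scenario raises fewer than $K_j\le K_i\le\alpha\delta N_{i+1}$ arcs. Therefore,

$$c(p_{i+1},S)\le c^S(p_{i+1})\le w_{i+1}+\alpha\delta N_{i+1}\cdot\frac{w_{i+1}}{\alpha N_{i+1}}=(1+\delta)w_{i+1}.$$

This proves (3.1). We now bound the total costs from below.

Let $j>i$. As $N_j\le\Gamma$, all arcs of $p_j$ can be raised, so $c(p_j)\ge w_j$. By (3.1), we get $c(p_j)/\mathrm{OPT}\ge(1+\delta)^{j-i-2}\ge g(i,j)$.

Let $1\le j\le i$. Raise the extra arcs of stage $i$, and use the scenario from Property 1 of Theorem 3 in every copy of $H_i$. This takes at most $\Gamma+1-Z_i$ arcs. With the remaining budget of $Z_i-1$, raise all arcs of $p_1,\dots,p_i$. Call the resulting scenario $S$.

In $S$, every path through the stages costs at least $\mu D\ge\rho$. Each of $p_1,\dots,p_i$ costs at least $1/\alpha\ge\rho$, and each of $p_{i+1},\dots,p_T$ costs at least $w_{i+1}$. So every path other than $p_j$ costs at least $w_j$, and it shares no arc with $p_j$. We obtain

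$$c(p_j,S)\ge w_j+\min\Big\{\frac{\sigma w_j}{\alpha},\ \lambda w_j\Big\}=\rho\,w_j.$$

With $\rho\ge(1+\delta)^{T-1}$ and (3.1), this gives $c(p_j)/\mathrm{OPT}\ge(1+\delta)^{T+j-i-3}=g(i,j)$.

Finally, every other path crosses stage 1. There it uses an extra arc or a copy of $H_1$, so its robust cost is at least $\mu D$ by Property 3. Its total cost is thus at least $\alpha\mu D\ge2\rho^2$, whereas $\mathrm{OPT}\le2\rho$ by (3.1). ∎

### 3.2. Deterministic Algorithms

We now prove the main result. The pruning argument at the end of the proof is of the kind known from membership comparable sets [1, 14].

**Theorem 7.** *Let $0<\alpha<1$ and $\beta\ge0$ be rational, and let $\gamma<\min\{2+\beta,\frac1\alpha\}$ be a constant. Unless* **P** = **NP**, *the Rent-RR shortest path problem with Γ-scenarios has no deterministic polynomial time γ-approximation algorithm. This holds on acyclic digraphs and on undirected graphs, even for polynomially bounded costs.*

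**Proof.** Suppose that such an algorithm exists. Choose δ so small that $\gamma\le\rho/(1+\delta)^3$. Given $\varphi_1,\dots,\varphi_{T-1}$, run the algorithm on the ladder instance. By Lemma 6, it returns one of the paths $p_j$. If $j\equiv i^*\pmod T$, then

$$\frac{c(p_j)}{\mathrm{OPT}}\ge(1+\delta)^{T-3}>\frac{\rho}{(1+\delta)^3}\ge\gamma,$$

which is impossible. Hence we can compute in polynomial time an index in $\{0,\dots,T-1\}$ that differs from $i^*$, namely $j\bmod T$.

Now take any $T$ formulas $\varphi_0,\dots,\varphi_{T-1}$, and define $i^*$ from the last $T-1$ of them as before. If at least one of the $T$ formulas is satisfiable, then $\varphi_{i^*}$ is satisfiable. This includes the case $i^*=0$. So we may discard the formula with the computed index, and a satisfiable formula remains if there was one.

To decide whether a formula φ is satisfiable, start with the list containing only φ, and process the variables one at a time. Replace every formula in the list by its two restrictions on the current variable. Then discard formulas as above until fewer than $T$ are left. Throughout, the list contains a satisfiable formula if and only if φ is satisfiable. Each variable causes fewer than $T$ calls of the algorithm, and at the end all formulas are constants. Thus **P** = **NP**. ∎

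In particular, no constant factor is possible if α and β are part of the input, unless **P** = **NP**.

Definition 1 also makes sense for perfect matchings in a bipartite graph, and (1.2) carries over because [2] applies to them. Our hard instances carry over as well. Take a vertex $v'$ for each $v\ne t$ and a vertex $v''$ for each $v\ne s$. Turn each arc $(u,v)$ into an edge $u'v''$, and add edges $v'v''$ with the cost bounds $[0,0]$ for $v\notin\{s,t\}$. Since the digraph is acyclic, the perfect matchings correspond to the $(s,t)$-paths, and all costs are preserved.

**Corollary 8.** *Unless* **P** = **NP**, *the best constant factor of a deterministic polynomial time algorithm for the Rent-RR assignment problem with Γ-scenarios is also ρ.*

### 3.3. Estimating the Optimal Value

A *γ-estimate* is a number between OPT and $\gamma\,\mathrm{OPT}$. By (1.1), $\mathrm{OPT}_{\rm rob}$ is a $\frac1\alpha$-estimate.

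**Theorem 9.** *For rational $0<\alpha<1$ and $\beta\ge0$ and every constant $\gamma<\frac1\alpha$, computing a γ-estimate is* **NP**-*hard, on acyclic digraphs and on undirected graphs.*

**Proof.** Choose a rational $\mu>0$ with $\gamma(\alpha+\lambda\mu)<1$, and an integer $D\ge\max\{2,1/\mu\}$. Multiply the cost bounds in the network of Theorem 3 by μ, and add an arc $(s,t)$ of fixed cost 1. If φ is satisfiable, some scenario has $\operatorname{dist}(S)\ge1$, so $\mathrm{OPT}\ge1$. Otherwise, reserving the new arc has total cost at most $\alpha+\lambda\mu$. A γ-estimate distinguishes the two cases. ∎

For example, let $\alpha=0.01$ and $\beta=0$. A path within a factor 2 of the optimum is easy to find, but estimating the optimal value within a factor 99 is **NP**-hard.

## 4. RANDOMIZED ALGORITHMS

### 4.1. Approximation Algorithm

On the ladder, each choice is very bad for some value of $i^*$, but a random choice spreads this risk. We show that a gain over the factor $\frac1\alpha$ is possible on every instance. Put

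$$\tau=\frac\sigma\lambda,\qquad h=\frac{\tau^3}4,\qquad\xi=\frac{\tau^5}8,\qquad\varepsilon=\frac{\tau^7}{200}.$$

We have not tried to optimize these constants.

**Theorem 10.** *For fixed rational $0<\alpha<1$ and $\beta\ge0$ and every instance with Γ-scenarios, one can compute in polynomial time three paths $q_0,q_1,q_2$ with*

$$\tfrac12c(q_0)+\tfrac14c(q_1)+\tfrac14c(q_2)\le\Big(1-\frac{\tau^7}{800}\Big)\frac{\mathrm{OPT}}\alpha .$$

The analysis moves part of a scenario from the chosen path to an optimal one. The next lemma bounds the effect of such a move.

**Lemma 11.** *Let $p^*$ be an optimal path, let $p\in\mathcal P$, and let $S,S'\in\mathcal S_\Gamma$ satisfy $S\setminus S'\subseteq p$. Then*

$$c(p,S)\le\alpha c^S(p)+\sigma d(S\setminus S')+\frac{\mathrm{OPT}-\alpha c^{S'}(p^*)}\tau .$$

**Proof.** Let $q$ be an optimal recovery for $p^*$ in $S'$. Then $\sigma c^{S'}(q)\le\mathrm{OPT}-\alpha c^{S'}(p^*)$. The only arcs that can cost more in $S$ than in $S'$ are those of $S\setminus S'$, and they lie on $p$. Hence recovering from $p$ to $q$ in $S$ costs at most $\lambda c^{S'}(q)+\sigma d(S\setminus S')$. ∎

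**Proof of Theorem 10.** Let $q_0$ be a robust shortest path. If $\mathrm{OPT}_{\rm rob}=0$, we return it three times. Otherwise, scale the costs so that $\mathrm{OPT}_{\rm rob}=1$.

Let $c_j(p)$ be $\underline c(p)$ plus the sum of the $j$ largest deviations on $p$. Here and below, all deviations are summed if there are fewer than requested. For $j\in\{0,\dots,\Gamma\}$, consider the following conditions on a path $p$.

- **(A)** $c_\Gamma(p)\le1+4\varepsilon$.
- **(B)** If $j\ge1$, then $c_{j-1}(p)\le1-7\varepsilon$.
- **(C)** At most $\lfloor\xi j\rfloor$ arcs of $p$ can be tagged such that the $j-\lfloor\xi j\rfloor$ largest deviations of untagged arcs sum to at most $1+4\varepsilon-h$.

The *relaxed* conditions arise by adding ε to the three cost limits.

We need a subroutine that either fails or returns a path satisfying the relaxed conditions, and that does not fail if some path satisfies the original ones. As in [2], the sum of the $k$ largest deviations in an arc set $X$ equals

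$$\min_{\theta\in\{0\}\cup\{d(a):\,a\in A\}}\Big(k\theta+\sum_{a\in X}\max\{d(a)-\theta,0\}\Big).$$

We enumerate one value of θ for each condition, and we give each arc a tagged and an untagged version. The conditions then limit the number of tags and three sums of nonnegative arc weights.

As usual for paths with several objectives [16], we round these weights down to multiples of $\varepsilon/|V|$. There are polynomially many states consisting of a vertex, a number of tags, and three rounded sums of at most 2. A search over these states finds a walk within the limits if there is one. Removing cycles increases no sum, and on the resulting simple path each rounding error is at most ε. The same subroutine works for (A) and (B) alone.

Let $q_1$ be the path returned for (A) and (B) with the largest $j$ for which the subroutine succeeds. It succeeds for $j=0$ because of $q_0$. Define $q_2$ in the same way for (A), (B), and (C), and put $q_2=q_0$ if the subroutine always fails.

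By (1.1), we have $c(q_0)\le1$ and $c(q_1),c(q_2)\le1+5\varepsilon$. If $\mathrm{OPT}>\alpha(1+4\varepsilon)$, the weighted sum in the theorem is at most $1+\frac52\varepsilon\le(1-\frac\varepsilon4)(1+4\varepsilon)$, and we are done. So assume that $\mathrm{OPT}\le\alpha(1+4\varepsilon)$. We will show that

$$\min\{c(q_1),c(q_2)\}\le1-6\varepsilon.\tag{4.1}$$

The weighted sum is then at most $1-\frac\varepsilon4$, which suffices because $\mathrm{OPT}\ge\alpha$.

Let $p^*$ be an optimal path. It satisfies $1\le c_\Gamma(p^*)\le1+4\varepsilon$. Let $j^*\ge0$ be the smallest integer with $c_{j^*}(p^*)>1-7\varepsilon$, and let $A^*$ be a set of $j^*$ arcs of largest deviation on $p^*$. Then $p^*$ satisfies (A) and (B) for $j^*$.

We apply Lemma 11 in the following form. Let $p\in\{q_1,q_2\}$, and let $S,S'$ be scenarios with $S\setminus S'\subseteq p$. Suppose that there are $x,y\ge0$ with

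$$d(S\setminus S')\le1+5\varepsilon-x,\qquad c^{S'}(p^*)\ge1-y,\qquad\tau^2x\ge15\varepsilon+y.\tag{4.2}$$

Since $\tau\le\sigma<1$, the lemma gives

$$c(p,S)\le1+5\varepsilon-\tau x+\frac{4\varepsilon+y}\tau\le1-6\varepsilon .$$

Thus, it suffices to derive (4.2) from the assumption $c(p,S)>1-6\varepsilon$.

*Case 1: $c_{\lfloor\xi j^*\rfloor}(p^*)\ge h$.* Tagging the $\lfloor\xi j^*\rfloor$ arcs of largest deviation shows that $p^*$ also satisfies (C) for $j^*$. Hence $p=q_2$ was found for some $j\ge j^*$. Suppose that $c(p,S)>1-6\varepsilon$. Then $c^S(p)>1-6\varepsilon$, and the relaxed condition (B) gives $|S\cap p|\ge j$.

Let $A'$ consist of the $j^*-\lfloor\xi j^*\rfloor$ arcs of largest deviation in $A^*$. Then

$$\underline c(p^*)+d(A')\ge(1-\xi)\,c_{j^*}(p^*)\ge1-\xi-7\varepsilon.$$

The set $W$ of untagged arcs in $S\cap p$ has at least $j-\lfloor\xi j\rfloor\ge|A'|$ elements. So we can choose $X\subseteq W\setminus A'$ with $|X|=|A'\setminus S|$, and $S'=(S\setminus X)\cup A'$ is a scenario. The relaxed condition (C) gives $d(X)\le1+5\varepsilon-h$. Hence (4.2) holds with $x=h$ and $y=\xi+7\varepsilon$, because $\tau^2h=2\xi\ge\xi+22\varepsilon$.

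*Case 2: $c_{\lfloor\xi j^*\rfloor}(p^*)<h$.* Let $p=q_1$, and suppose that $c(p,S)>1-6\varepsilon$. As before, $|S\cap p|\ge j^*$. If $c^S(p^*)\ge1-\tau^2/2$, then (4.2) holds with $S'=S$, $x=1$, and $y=\tau^2/2$. Otherwise, using $p^*$ as the recovery for $p$ yields

$$1-6\varepsilon<\alpha(1+5\varepsilon)+\sigma\Big(1-\frac{\tau^2}2\Big)+\lambda c^S(p^*\setminus p),$$

and therefore

$$c^S(p^*\setminus p)>\frac{\tau^3}2-11\varepsilon\ge h+11\varepsilon.\tag{4.3}$$

Put $W=(S\cap p)\setminus A^*$ and $Y=(S\cap A^*)\setminus p$. From $|S\cap p|\ge|A^*|$, we get

$$|W|\ge|A^*\setminus(S\cap p)|=|A^*\setminus S|+|Y|.\tag{4.4}$$

Let $X$ consist of the $|A^*\setminus S|$ arcs of smallest deviation in $W$. Then $S'=(S\setminus X)\cup A^*$ is a scenario.

This scenario contains $A^*$ and $S\setminus p$. We have $\underline c(p^*)+d(A^*)>1-7\varepsilon$ and $c^{S'}(p^*)\le1+4\varepsilon$. Hence the arcs of $S\cap p^*$ outside $A^*\cup p$ have total deviation less than $11\varepsilon$. By (4.3), it follows that $\underline c(p^*)+d(Y)>h$. The assumption of Case 2 now forces $|Y|>\xi j^*$.

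Since $|X|+|Y|\le j^*$, inequality (4.4) gives $|X|\le(1-\xi)(|X|+|Y|)\le(1-\xi)|W|$. Thus,

$$d(X)\le(1-\xi)\,d(W)\le(1-\xi)(1+5\varepsilon)\le1+5\varepsilon-\xi.$$

So (4.2) holds with $x=\xi$ and $y=7\varepsilon$, because $\tau^2\xi=25\varepsilon$. This proves (4.1). ∎

Two fair coins select $q_0,q_1,q_2$ with the probabilities $\frac12,\frac14,\frac14$. Together with Theorem 7, we obtain the following separation.

**Corollary 12.** *Let α and β be rational with $\frac1\alpha\le2+\beta$, and assume that* **P** ≠ **NP**. *For the Rent-RR shortest path problem with Γ-scenarios, a polynomial time algorithm with two random bits achieves an expected approximation factor that no deterministic polynomial time algorithm achieves.*

### 4.2. A Lower Bound

The ladder also limits what randomization can gain.

**Theorem 13.** *Let $0<\alpha<1$ and $\beta\ge0$ be rational, and let $\gamma<(\rho-1)/\ln\rho$ be a constant. Unless* **NP** = **RP**, *no randomized polynomial time algorithm guarantees an expected total cost of at most $\gamma\,\mathrm{OPT}$. This holds on acyclic digraphs and on undirected graphs.*

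**Proof.** For every $j$, the average of $g(i,j)$ over $i=0,\dots,T-1$ is

$$\bar g=\frac{(1+\delta)^T-1}{\delta T(1+\delta)^2}.$$

This tends to $(\rho-1)/\ln\rho$ as $\delta\to0$. Fix δ with $\bar g>\gamma$, and suppose that such an algorithm exists.

Let $x_j$ be the probability that it returns $p_j$ on a ladder instance, where every path through the stages is counted as $p_T$. Put $G_i=\sum_jx_j\,g(i,j)$. Since $g(i,j)\le\rho$, Lemma 6 gives $G_{i^*}\le\gamma$. On the other hand, $\max_iG_i\ge\bar g$.

With $O(\log\frac1\eta)$ independent runs, we can estimate all $G_i$ within $(\bar g-\gamma)/3$, with failure probability at most η. An index with the largest estimate then differs from $i^*$. We use this index in the pruning procedure from the proof of Theorem 7, with $\eta=1/(3nT)$ for a formula with $n$ variables. The procedure accepts a satisfiable formula with probability at least $\frac23$, and it never accepts an unsatisfiable one. ∎

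## 5. CONCLUSIONS

We determined the deterministic approximability of the Rent-RR shortest path problem with Γ-scenarios for all rational rental and inflation factors. Unless **P** = **NP**, the threshold is $\min\{2+\beta,\frac1\alpha\}$ for finding a path and $\frac1\alpha$ for estimating the optimal value. The robust shortest path attains both. The lower bounds rest on the **NP**-hardness of approximating the max-scenario problem within any constant.

The threshold for randomized algorithms remains open. It is at least $(\rho-1)/\ln\rho$, unless **NP** = **RP**, and it is smaller than ρ if $\frac1\alpha\le2+\beta$. We do not know whether randomization helps when α is much smaller than $1/(2+\beta)$. Our hard instances also depend on the exact value of Γ and contain arcs with lower bound 0. It would be interesting to know how much improves if a solution is compared with the optimum for a slightly larger budget.
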